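# A Fourth-Root Law for Evading Stragglers on Non-Convex Objectives with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

***Abstract*—In live gradient compensation, a server receives the gradients of the fastest $K$ of $N$ workers at once and those of the stragglers later. On non-IID data the live average has a bias of up to $\delta$. We determine how long a delay $D$ the live gradients can hide when the target gradient norm $\epsilon$ is a sufficiently small fraction of $\delta$. Let the global objective have initial gap $\Delta$, an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, with $\delta\le L^2/\rho$. For noiseless workers and small $\epsilon$, the dimension-free minimax number of rounds is**
$$\Theta\Big(\Delta\rho^{1/4}\epsilon^{-7/4}\big(\sqrt L+D(\rho\delta)^{1/4}\big)\Big).$$
**Thus the delay costs only a constant factor exactly when $D=O((L^2/(\rho\delta))^{1/4})$. The upper bound allows adversarially changing stragglers and needs no smoothness constant for the local objectives. The lower bound holds for all randomized algorithms, with a fixed set of stragglers. We also determine the rate under sampling noise when $K\ge N/2$. Without the Hessian assumption, and under the same restrictions on $\epsilon$, $K$ and the noise, waiting for the stragglers is optimal up to a constant.**

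***Index Terms*—Straggler, Gradient Compensation, Non-IID, Lower Bound, Non-Convex Optimization**

## I. Introduction

A parameter server that waits for all of its workers runs at the speed of the slowest one. Averaging only the fastest $K$ gradients, known as $K$-SGD, removes the wait [2]. On non-IID data, however, this average is biased. If each local gradient is within $\beta$ of the global one, the bias can be as large as
$$\delta=\beta\min\{1,(N-K)/K\},\tag{1}$$
and persistent stragglers can keep the gradient norm at that level.

Xu, Huang, Song and Lan [1] proposed Live Gradient Compensation (LGC) to get below this floor. Their server moves with the live average and corrects the move when the stragglers report, one round later. They prove convergence for smooth non-convex objectives. With a delay of one round, though, waiting costs only a factor of two. To measure what live gradients are worth, we let the late gradients take $D$ rounds and ask for the best possible algorithm.

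The answer depends on the regularity of the global Hessian. Under the assumptions of [1] alone, no algorithm beats waiting by more than a constant factor at accuracies well below $\delta$. If the Hessian is $\rho$-Lipschitz, live gradients have another use. Evaluate them at two points $\mathbf y\pm h\mathbf p$, with $\|\mathbf p\|=1$. Their difference quotient estimates $\nabla^2F(\mathbf y)\mathbf p$ with error at most
$$\delta/h+\rho h/2.$$
At the spacing $h=\sqrt{\delta/\rho}$ this is $O(\sqrt{\rho\delta})$. So the fast workers can resolve all curvature above $\sqrt{\rho\delta}$, and the stragglers are needed only for the rest. Acceleration takes a second square root, which gives the factor $(\rho\delta)^{1/4}$.

The contributions are the following.

- We give a compensation method that uses the fast workers to measure curvature and consults the stragglers only at checkpoints (Theorem 1). Its bound has no logarithmic factors.
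- We prove a lower bound for all randomized algorithms, on high-dimensional instances and for sufficiently small $\epsilon$ (Theorem 2). It matches Theorem 1 up to a universal constant if the workers are noiseless or $K\ge N/2$, the range recommended in [1].
- In these regimes we obtain the largest delay that can be hidden. For noiseless workers we also obtain the largest speedup available from a threshold $K$.

## II. Related Work

The analysis in [1] follows the error-feedback approach to delayed updates [3]. For arbitrarily heterogeneous data and Lipschitz gradients, optimal time complexities are given in [4]. In [5], similarity assumptions are shown not to improve the statistical term at high accuracy on strongly convex problems. The non-convex communication lower bound of [6] allows bounded heterogeneity, but concerns zero-respecting algorithms, and its heterogeneity term certifies at most order $\beta^2/\epsilon^2$ rounds. Delayed exact gradients serve as snapshots for variance reduction in [7].

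With a single exact oracle and a Lipschitz Hessian, the complexity is $\Theta(\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4})$. Upper bounds appear in [8], [9], and the lower bound was proved in [12] for deterministic and in [13] for randomized algorithms. The stochastic rate $\epsilon^{-7/2}$ is studied in [14], [15]. These results correspond to the two terms of our rate that do not involve $D$. The new part is the delay term, together with a method that attains all three terms at once.

The closest upper bound is that of [16], where an approximate Hessian replaces $L$ by the approximation error in the gradient complexity, up to logarithms. Cheap proxy objectives with similar Hessians are used in [17]. Here neither a matrix nor a smooth proxy is available: the errors of our Hessian–vector products are nonlinear and change between calls, and every call is counted. On the lower-bound side, an effective curvature of the form $\sqrt{\rho\times\text{noise}}$ already appears in [18], for convex stochastic problems with intermittent communication. It is obtained there from a chain with saturating links, an idea that we reuse.

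Our algorithm also borrows restarts and averaging from [9], midpoint gradients from [10], [11], the relative-error test from [19], and the practice of assuming convexity until a test fails from [8]. Our hard instance borrows flat gates from [20], long quadratic blocks with a readout from [12], and Bernoulli hiding from [21]. Conditioning on queries to a random rotation is a standard device.

## III. The Proposed Framework

### A. System Model

We minimize $F=\frac1N\sum_{i=1}^NF_i$ over $\mathbb R^d$, where $F_i(\mathbf x)=\mathbb E[F(\mathbf x;\xi_i)]$. In round $t$ the server broadcasts $\mathbf x_t$, and each worker evaluates a stochastic gradient there on a fresh independent sample.

The gradients from a set $S_t$ of $K$ workers arrive at the end of round $t$. We call their mean the *live average*. The others arrive at the end of round $t+D$. An adversary may choose $S_t$ after seeing $\mathbf x_t$ and the past, but before the samples of round $t$ are drawn. The case $D=1$ is the protocol of [1, Theorem 2], and $D=0$ means that nobody is late. We do not consider partially processed mini-batches.

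### B. The Proposed Method

The constants $L,\rho,\sigma,\Delta$ are those of Assumption 1 below. Put
$$L_\epsilon=\min\{L,\sqrt{\rho\epsilon}\},\qquad L_\delta=\min\{L,\sqrt{\rho\delta}\}.$$
The method is for the case $L_\epsilon<L$ and $\epsilon\le\delta$. With a large universal constant $C_1$, its parameters are
$$\tau=\sqrt{\rho\delta},\quad h=\sqrt{\delta/\rho},\quad \lambda=\min\{4L,10^7\tau\},\quad J=\big\lceil\sqrt{\lambda/L_\epsilon}\,\big\rceil,$$
$$r=\frac{\epsilon}{8JL_\epsilon},\qquad b=\max\Big\{1,\Big\lceil\frac{C_1\sigma^2}{KJ\epsilon^2}\Big\rceil\Big\},\qquad I=\Big\lceil\frac{C_1\Delta L_\epsilon}{\epsilon^2}\Big\rceil.$$

The server uses two operations.

- $\mathrm{Check}(\mathbf y)$ broadcasts $\mathbf y$ for $b$ rounds, waits $D$ more rounds, and averages all $Nb$ gradients.
- $\mathrm{Probe}(\mathbf y,\mathbf w,b')$ broadcasts each of the points $\mathbf y\pm h\mathbf w/\|\mathbf w\|$ for $b'$ rounds. If $\mathbf g_\pm$ are the means of the resulting live averages, it returns $\|\mathbf w\|(\mathbf g_+-\mathbf g_-)/(2h)$. It returns $0$ if $\mathbf w=0$.

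Algorithm 1 uses probes to solve a regularized Newton system or to find negative curvature. Algorithm 2 uses these solutions as implicit momentum steps.

**Algorithm 1** $\mathrm{Solve}(\mathbf y,\mathbf g)$

1. If $\lambda=4L$, return the *solution* $\mathbf w=-\mathbf g/(2\lambda)$.
2. Set $\eta=1/(L+2\lambda)$, $m=\lceil100/\sqrt{\eta\lambda}\rceil$ and $\mathbf w_{-1}=\mathbf w_0=0$. For $k=0,\dots,m-1$, set
$$\mathbf w_{k+1}=2\mathbf w_k-\mathbf w_{k-1}-\eta\big(\mathrm{Probe}(\mathbf y,\mathbf w_k,\lceil b/m\rceil)+2\lambda\mathbf w_k+\mathbf g\big).$$
3. Set $\bar{\mathbf w}=\frac2{m(m+1)}\sum_{k=0}^{m-1}(m-k)\mathbf w_k$. For $0\le k\le m$, set $\mathbf a_k=\mathbf w_k-\bar{\mathbf w}$ and $\mathbf P_k=\sum_{j=0}^{k-1}\mathbf a_j+\mathbf a_k/2$.
4. Take one index maximizing $\|\mathbf a_k\|$ and one maximizing $\|\mathbf P_k\|$. If either satisfies $\langle\mathbf P_k,\mathrm{Probe}(\mathbf y,\mathbf P_k,b)\rangle<-\frac34\lambda\|\mathbf P_k\|^2$, return the *direction* $\mathbf p=\mathbf P_k/\|\mathbf P_k\|$.
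5. Otherwise return the solution $\mathbf w=\bar{\mathbf w}$.

**Algorithm 2** One epoch, started at $\mathbf x_0$ with $\mathbf u_0=0$

For $k=0,\dots,J-1$:

1. Set $\mathbf y_k=\mathbf x_k+\mathbf u_k/2$ and call $\mathrm{Solve}(\mathbf y_k,\mathrm{Check}(\mathbf y_k))$.
2. If it returns a solution $\mathbf w$ with $\|\mathbf u_k+2\mathbf w\|\le2r$, the step is *regular*, and $\mathbf v_k=\mathbf u_k+2\mathbf w$.
3. Otherwise the step is an *escape*. Let $\mathbf p$ be the returned direction, or the unit vector along $\mathbf u_k+2\mathbf w$. Choose its sign so that $\langle\mathrm{Check}(\mathbf x_k),\mathbf p\rangle\le0$, and set $\mathbf v_k=r\mathbf p$.
4. Set $\mathbf g_k=\mathrm{Check}(\mathbf x_k+\mathbf v_k/2)$, $\mathbf x_{k+1}=\mathbf x_k+\mathbf v_k$ and $\mathbf u_{k+1}=\mathbf u_k-\mathbf g_k/\lambda$.
5. *Interrupt* the epoch if the step was an escape or $\|\mathbf u_{k+1}\|>r$.

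The epoch is *accepted* if $Z=\sum_k\langle\mathbf g_k,\mathbf v_k\rangle\le-\lambda r^2/8$. The next epoch then starts at its last iterate, and otherwise at $\mathbf x_0$ again. The *candidate* of an epoch is the mean of its midpoints $\mathbf x_k+\mathbf v_k/2$. The server runs $I$ epochs, the first from the origin, and outputs the candidate of a uniformly random epoch.

## IV. Theoretical Analysis

### A. Preliminaries

**Assumption 1.**

1. ***Smoothness:*** *$F(0)-\inf F\le\Delta$, $\nabla F$ is $L$-Lipschitz, and $\nabla^2F$ is $\rho$-Lipschitz in operator norm. The value $\rho=\infty$ means that nothing is assumed about the Hessian.*
2. ***Sampling:*** *the stochastic gradient of worker $i$ has mean $\nabla F_i(\mathbf x)$ and variance at most $\sigma^2$.*
3. ***Heterogeneity:*** *$\|\nabla F_i(\mathbf x)-\nabla F(\mathbf x)\|\le\beta$ for all $i$ and $\mathbf x$.*

For $\rho=\infty$ these are the assumptions of [1]. As there, smoothness is imposed on $F$ only.

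Let $T^*$ be the least $T$ for which some algorithm, knowing the parameters, outputs after $T$ rounds a point with $\mathbb P(\|\nabla F(\hat{\mathbf x})\|\le\epsilon)\ge2/3$. It must do so in every dimension, on every instance and against every straggler adversary. Asymptotic notation hides only universal constants.

### B. Convergence Analysis

The first two lemmas use the setting of Section III-B, with $A=\nabla^2F(\mathbf y)$. Expectations and probabilities are conditional on the history before the call.

**Lemma 1.** *$\mathrm{Probe}(\mathbf y,\mathbf w,b')=A\mathbf w+\mathbf e'+\mathbf e''$, where*
$$\|\mathbf e'\|\le\tfrac32\tau\|\mathbf w\|,\qquad\mathbb E\,\mathbf e''=0,\qquad\mathbb E\|\mathbf e''\|^2\le\frac{\tau^2\sigma^2\|\mathbf w\|^2}{2\delta^2Kb'}.$$

*Proof.* See Appendix A. □

**Lemma 2.** *Algorithm 1 takes $O(b+\sqrt{L/\lambda})$ rounds and uses no late gradient. With probability at least $1-12\sigma^2/(Kb\delta^2)$, it returns either a direction with $\langle\mathbf p,A\mathbf p\rangle\le-\lambda/2$ or a solution with*
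$$\|\mathbf g+A\mathbf w+2\lambda\mathbf w\|\le\tfrac14\lambda\|\mathbf w\|.\tag{2}$$

*Proof.* See Appendix B. □

**Theorem 1.** *Under Assumption 1, if $0<\epsilon\le\delta$ and $\epsilon^2\le\Delta L_\epsilon$, then*
$$T^*=O\left(\frac{\Delta}{\epsilon^2}\Big[\sqrt{LL_\epsilon}+D\sqrt{L_\delta L_\epsilon}+L_\epsilon\frac{\sigma^2}{K\epsilon^2}\Big]\right).\tag{3}$$

*Proof.* See Appendix C. □

### C. Lower Bound

We split a hard objective into a part $f$, which the fast workers hold, and a part $H$ with bounded gradient, which only the stragglers see. The objective has $n$ stages. Passing a stage requires carrying a vector through a sequence of unknown rotations stored in $H$.

A *batch procedure* is a randomized algorithm that queries values and gradients of $f$ and $H$. Queries to $f$ are answered at once. Queries to $H$ are answered only when the procedure closes the current batch.

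**Lemma 3.** *There is a universal $C\ge1$ such that, for all integers $n,M,Q\ge1$, there is a random pair $(f,H)$ of smooth functions on some $\mathbb R^d$ with the following properties.*

*(a) The function $\bar F=f+H$ has $\bar F(0)-\inf\bar F\le Cn$, a $CM^2$-Lipschitz gradient and a $C$-Lipschitz Hessian. Moreover, $\|\nabla H\|\le CM^4$ everywhere.*

*(b) Every batch procedure with at most $Q$ queries and $nM$ batches outputs a point with $\|\nabla\bar F\|\le1$ with probability at most $1/10$.*

*Proof.* See Appendix D. □

**Theorem 2.** *There is a universal $c\in(0,1]$ such that, under Assumption 1, if $0<\epsilon\le c\delta$ and $\epsilon^2\le c\Delta L_\epsilon$, then*
$$T^*=\Omega\left(\frac{\Delta}{\epsilon^2}\Big[\sqrt{LL_\epsilon}+D\sqrt{L_\delta L_\epsilon}+L_\epsilon\frac{\sigma^2}{N\epsilon^2}\Big]\right).\tag{4}$$
*This holds even if the stragglers are fixed and known, each worker may be sent its own point, and the workers also report loss values.*

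*Proof.* See Appendix E. □

Comparing (3) with (4) gives the minimax rate.

**Corollary 1.** *Under the hypotheses of Theorem 2, suppose that $\sigma=0$ or $K\ge N/2$. Then (4) is the exact order of $T^*$. In particular:*

*(i) If $\sigma=0$ and $\delta\le L^2/\rho$, then*
$$T^*=\Theta\left(\frac{\Delta L^{1/2}\rho^{1/4}}{\epsilon^{7/4}}\Big[1+D\Big(\frac{\rho\delta}{L^2}\Big)^{1/4}\Big]\right).$$

*(ii) If $\rho=\infty$, then*
$$T^*=\Theta\left(\frac{L\Delta}{\epsilon^2}\Big[1+D+\frac{\sigma^2}{N\epsilon^2}\Big]\right).$$

**Remark 1.** For $D=1$ and $K\ge N/2$, tuning the learning rate in [1, Theorem 2] gives $O\big(\frac{L\Delta}{\epsilon^2}[1+\frac\delta\epsilon+\frac{\sigma^2}{N\epsilon^2}]\big)$ rounds. By (ii), a different algorithm removes the term $\delta/\epsilon$, and no algorithm improves the other two. The rate in (ii) is attained by mini-batch SGD that waits for every worker (Appendix C).

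**Remark 2.** Lemma 3 allows any finite $Q$. The delay term therefore persists however many gradients the fast workers compute in a round, provided that the dimension is large enough.

### D. Tradeoff in the Threshold K

Let $\sigma=0$. Suppose that the fastest $K$ workers respond within time $X_{(K)}$ and all workers within time $X_{(N)}$. A round then lasts $X_{(K)}$, and $D+1=\lceil X_{(N)}/X_{(K)}\rceil$. Under the hypotheses of Corollary 1, the optimal training time in this protocol is
$$\Theta\Big(\frac{\Delta\sqrt{L_\epsilon}}{\epsilon^2}\big[X_{(K)}\sqrt L+X_{(N)}\sqrt{L_\delta}\big]\Big).$$
The best fully synchronous method has $X_{(N)}\sqrt L$ in place of the bracket. For $K\ge N/2$, the best speedup over it therefore has order
$$\min\left\{\frac{X_{(N)}}{X_{(K)}},\ \max\Big\{1,\Big(\frac{L^2}{\rho\beta}\cdot\frac K{N-K}\Big)^{1/4}\Big\}\right\}.$$
Raising $K$ lowers the first entry and raises the second. Neither entry depends on the target accuracy.

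## V. Conclusion

At accuracies well below the bias floor, we determined the minimax value of live gradients for noiseless workers and for $K\ge N/2$. With a Lipschitz gradient alone, they save at most a constant factor. With a Lipschitz Hessian and no sampling noise, they hide a delay of order $\max\{1,(L^2/(\rho\delta))^{1/4}\}$ and no more. These are worst-case, dimension-free statements. The constants are large, and we have not tested the method experimentally. The exact rate for noisy workers with $K\ll N$ is not settled here.

## Appendix

### A. Proof of Lemma 1

The vectors $\nabla F_i-\nabla F$ have norm at most $\beta$ and sum to zero. The sum of any $K$ of them therefore has norm at most $\beta\min\{K,N-K\}=K\delta$, as in [1, Lemma 1]. So a live average equals $\nabla F$, plus a bias of norm at most $\delta$, plus a martingale difference of variance at most $\sigma^2/K$.

For a unit vector $\mathbf p$, Taylor's theorem gives
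$$\|\nabla F(\mathbf y+h\mathbf p)-\nabla F(\mathbf y-h\mathbf p)-2hA\mathbf p\|\le\rho h^2.$$
The biases and this remainder contribute at most $(\delta/h+\rho h/2)\|\mathbf w\|=\frac32\tau\|\mathbf w\|$. The martingale differences contribute a centered vector with second moment at most $\frac{\|\mathbf w\|^2}{4h^2}\cdot\frac{2\sigma^2}{Kb'}$. Finally, $1/h=\tau/\delta$. □

### B. Proof of Lemma 2

If $\lambda=4L$, then (2) follows from $\|A\|\le L$. Otherwise $\lambda=10^7\tau$, and the algorithm takes at most $2m+6b$ rounds. The choice of $m$ gives
$$10^4\le\eta\lambda m^2\le101^2,\qquad\eta\tau m^2\le0.0011.\tag{5}$$
Let $B=A+2\lambda\,\mathrm{Id}$, so that $\eta B\preceq\mathrm{Id}$. Let $\mathbf e_k$ be the error of the $k$-th probe in line 2. Put
$$\mathbf E_k=\sum_{j\le k}\mathbf e_j,\quad W_k=\max_{j\le k}\|\mathbf w_j\|,\quad W=W_m,\quad s^2=\frac{\sigma^2}{Kb}.$$

*1) The probe errors.* The sums $\mathbf Y_k=\sum_{j\le k}\mathbf e''_j/W_j$, with $0/0=0$, form a martingale. By Lemma 1 and Doob's inequality, $\max_k\|\mathbf Y_k\|\le m\tau/4$ except with probability $8s^2/\delta^2$. Since $W_j$ is nondecreasing, summation by parts then gives $\|\sum_{j\le k}\mathbf e''_j\|\le m\tau W/2$. Adding the terms $\mathbf e'_j$, we get
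$$\|\mathbf E_k\|\le2m\tau W\qquad(0\le k<m).\tag{6}$$
By Chebyshev's inequality, each probe in line 4 has error at most $2\tau\|\mathbf P_k\|$ except with probability $2s^2/\delta^2$. Assume that these three events hold.

A returned direction then satisfies $\langle\mathbf p,A\mathbf p\rangle\le-\frac34\lambda+2\tau\le-\lambda/2$. If no direction is returned, both tested indices satisfy
$$\langle\mathbf P_k,B\mathbf P_k\rangle\ge\lambda\|\mathbf P_k\|^2.\tag{7}$$
It remains to deduce (2) in this case.

*2) The residual.* Let $\mathbf z=B\bar{\mathbf w}+\mathbf g$. Summing the recursion twice gives $\mathbf w_m=-\eta\sum_{k<m}(m-k)(B\mathbf w_k+\mathbf g+\mathbf e_k)$. Hence, by (5) and (6),
$$\|\mathbf z\|=\frac{2}{m(m+1)}\Big\|\frac{\mathbf w_m}\eta+\sum_{k<m}\mathbf E_k\Big\|\le\frac{2W}{\eta m^2}+4\tau W\le\frac{3W}{\eta m^2}.\tag{8}$$

*3) Comparing $W$ with $\|\bar{\mathbf w}\|$.* Let $a_*=\max_k\|\mathbf a_k\|$ and $P_*=\max_k\|\mathbf P_k\|$. Since $\mathbf w_k=\mathbf a_k-\mathbf a_0$, we have $W\le2a_*$. Put $\mathbf S_k=\sum_{j=0}^k\mathbf a_j$ and $\mathbf S_{-1}=0$. Summing the recursion once gives
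$$\mathbf a_{k+1}-\mathbf a_k=-\eta\big(B\mathbf S_k+(k+1)\mathbf z+\mathbf E_k\big).$$
Take the inner product with $\mathbf a_{k+1}+\mathbf a_k=\mathbf S_{k+1}-\mathbf S_{k-1}=2(\mathbf P_{k+1}-\mathbf P_k)$ and sum over $k<l$. As $B$ is symmetric, the result is
$$\|\mathbf a_l\|^2+\eta\langle B\mathbf S_{l-1},\mathbf S_l\rangle=\|\bar{\mathbf w}\|^2-\eta\sum_{k<l}\big\langle(k+1)\mathbf z+\mathbf E_k,\ \mathbf a_{k+1}+\mathbf a_k\big\rangle.$$
On the left, $\langle B\mathbf S_{l-1},\mathbf S_l\rangle=\langle\mathbf P_l,B\mathbf P_l\rangle-\frac14\langle\mathbf a_l,B\mathbf a_l\rangle$. On the right,
$$\sum_{k<l}(k+1)(\mathbf a_{k+1}+\mathbf a_k)=2\Big(l\mathbf P_l-\sum_{k<l}\mathbf P_k\Big),$$
which has norm at most $4mP_*$. The terms containing $\mathbf E_k$ contribute at most $8\eta\tau m^2a_*^2\le0.01a_*^2$. With (8), we obtain for every $l\le m$
$$\tfrac34\|\mathbf a_l\|^2+\eta\langle\mathbf P_l,B\mathbf P_l\rangle\le\|\bar{\mathbf w}\|^2+24a_*P_*/m+0.01a_*^2.$$
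Add this inequality at the two tested indices and apply (7):
$$\tfrac34a_*^2+\eta\lambda P_*^2\le2\|\bar{\mathbf w}\|^2+48a_*P_*/m+0.02a_*^2.$$
Young's inequality and (5) give $48a_*P_*/m\le\eta\lambda P_*^2+0.06a_*^2$. Hence $a_*\le2\|\bar{\mathbf w}\|$ and $W\le4\|\bar{\mathbf w}\|$. Now (8) and (5) give $\|\mathbf z\|\le12\lambda\|\bar{\mathbf w}\|/10^4$, which implies (2). □

### C. Proof of Theorem 1

First suppose that $L_\epsilon=L$, so that $L_\delta=L$ too. Run $\mathbf x\leftarrow\mathbf x-\mathrm{Check}(\mathbf x)/L$ for $I'=\lceil12L\Delta/\epsilon^2\rceil$ steps, with $b=\max\{1,\lceil6\sigma^2/(N\epsilon^2)\rceil\}$. By the descent lemma, a uniformly random one of the $I'$ checked points has
$$\mathbb E\|\nabla F\|^2\le\frac{2L\Delta}{I'}+\frac{\sigma^2}{Nb}\le\frac{\epsilon^2}3.$$
Markov's inequality gives the guarantee, and the cost $I'(b+D)$ satisfies (3).

Now let $L_\epsilon=\sqrt{\rho\epsilon}<L$ and use the method of Section III-B. Put $s^2=\sigma^2/(Kb)$. We have $\lambda\ge4L_\epsilon$, $J\ge2$ and $\lambda/L_\epsilon\le J^2\le4\lambda/L_\epsilon$. Consequently
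$$\frac\epsilon{32}\le\frac{\lambda r}J\le\frac\epsilon8,\qquad\lambda r^2\ge\frac{\epsilon^2}{256L_\epsilon},\qquad\rho Jr\le\frac\lambda{32},\qquad Js^2\le\frac{(32\lambda r)^2}{C_1}.\tag{9}$$

*1) Good epochs.* An epoch makes at most $3J$ calls to Check. Each has a conditionally centered error of variance at most $s^2$. Let $\boldsymbol\nu_k$ be the error of $\mathbf g_k$, and let $\boldsymbol\nu_k'$ be that of $\mathrm{Check}(\mathbf y_k)$. Call the epoch *good* if:

- every call to Solve satisfies the conclusion of Lemma 2;
- the squared errors of its calls to Check sum to at most $(\lambda r/100)^2$;
- $\|\sum_k\boldsymbol\nu_k\|\le\lambda r/100$.

The last two conditions fail with probability $O(1/C_1)$, by Markov's inequality and (9). The first fails with probability at most $12Js^2/\delta^2\le12J^2\epsilon^2/(C_1\delta^2)$. This is also $O(1/C_1)$, because $J^2\le4\cdot10^7\sqrt{\delta/\epsilon}$ and $\epsilon\le\delta$. For large $C_1$, each epoch is therefore good with probability at least $5/6$.

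Parts 2–4 concern a good epoch. Note that $\|\mathbf u_k\|\le r$ at the start of each step.

*2) Regular steps.* Here $\|\mathbf w\|\le3r/2$, and the midpoint is $\mathbf y_k+\mathbf w$. By (2), (9) and Taylor's theorem,
$$\lambda\|\mathbf u_{k+1}-\mathbf v_k\|=\|\mathbf g_k+2\lambda\mathbf w\|\le\tfrac\lambda4\|\mathbf w\|+\tfrac\rho2\|\mathbf w\|^2+\|\boldsymbol\nu_k-\boldsymbol\nu_k'\|\le\lambda\|\mathbf w\|+\|\boldsymbol\nu_k-\boldsymbol\nu'_k\|.$$
Also $\|\mathbf u_k-\mathbf v_k\|=2\|\mathbf w\|$. Thus
$$\begin{aligned}\langle\mathbf g_k,\mathbf v_k\rangle&=\tfrac\lambda2\big(\|\mathbf u_k\|^2-\|\mathbf u_{k+1}\|^2-\|\mathbf u_k-\mathbf v_k\|^2+\|\mathbf u_{k+1}-\mathbf v_k\|^2\big)\\&\le\tfrac\lambda2\big(\|\mathbf u_k\|^2-\|\mathbf u_{k+1}\|^2\big)+\tfrac2\lambda\big(\|\boldsymbol\nu_k\|^2+\|\boldsymbol\nu'_k\|^2\big).\end{aligned}$$
If the first $l$ steps are regular, it follows that
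$$\sum_{k<l}\langle\mathbf g_k,\mathbf v_k\rangle\le-\tfrac\lambda2\|\mathbf u_l\|^2+0.0002\lambda r^2.\tag{10}$$

*3) Escapes.* Let $\mathbf g$ be the input of Solve and $A=\nabla^2F(\mathbf y_k)$. Define the linear model $\mathbf G(\mathbf x)=\mathbf g+A(\mathbf x-\mathbf y_k)$. We claim that
$$-|\langle\mathbf G(\mathbf x_k),\mathbf p\rangle|/r+\tfrac12\langle\mathbf p,A\mathbf p\rangle\le-\lambda/4.\tag{11}$$
This is immediate for a returned direction. Otherwise $\mathbf v=\mathbf u_k+2\mathbf w$ has $\|\mathbf v\|>2r\ge2\|\mathbf u_k\|$, and (2) gives
$$\langle\mathbf G(\mathbf x_k)+\tfrac12A\mathbf v,\mathbf v\rangle=\langle\mathbf g+A\mathbf w,\mathbf v\rangle\le\lambda\langle\mathbf u_k-\mathbf v,\mathbf v\rangle+\tfrac\lambda8\|\mathbf v-\mathbf u_k\|\|\mathbf v\|\le-\tfrac\lambda4\|\mathbf v\|^2.$$
Dividing by $\|\mathbf v\|^2$ and using $\|\mathbf v\|>r$ proves (11).

Both $\mathbf x_k$ and $\mathbf x_k+r\mathbf p/2$ are within $r$ of $\mathbf y_k$. At these points Check differs from $\mathbf G$ by at most $\omega=0.02\lambda r+\rho r^2/2\le0.028\lambda r$. The choice of sign gives $\langle\mathbf G(\mathbf x_k),\mathbf p\rangle\le\omega$, and hence $\langle\mathbf G(\mathbf x_k),\mathbf p\rangle\le-|\langle\mathbf G(\mathbf x_k),\mathbf p\rangle|+2\omega$. By (11),
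$$\langle\mathbf g_k,\mathbf v_k\rangle\le-\lambda r^2/4+3\omega r\le-0.16\lambda r^2.$$
Together with (10), this shows that a good epoch interrupted for either reason is accepted.

*4) Uninterrupted epochs.* Here $\|\sum_k\mathbf g_k\|=\lambda\|\mathbf u_J\|\le\lambda r$. The mean of the true gradients at the midpoints thus has norm at most $1.01\lambda r/J\le1.01\epsilon/8$. Every midpoint is within $2Jr$ of the candidate. Expand $\nabla F$ about the candidate and average. The linear terms cancel, and the remainder is at most $2\rho J^2r^2=\epsilon/32$. So the candidate has gradient norm at most $\epsilon$.

*5) Few epochs are accepted.* In any epoch, good or not, the midpoint rule gives
$$F(\mathbf x_{k+1})-F(\mathbf x_k)\le\langle\mathbf g_k-\boldsymbol\nu_k,\mathbf v_k\rangle+\rho\|\mathbf v_k\|^3/24.$$
By (9) the cubic terms sum to at most $\lambda r^2/96$. Since $\mathbf v_k$ is chosen before $\mathbf g_k$ is sampled,
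$$\mathbb E\Big|\sum_k\langle\boldsymbol\nu_k,\mathbf v_k\rangle\Big|\le2rs\sqrt J\le64\lambda r^2/\sqrt{C_1}.$$
The expected change of $F$ between the starts of consecutive epochs is therefore at most
$$\lambda r^2\big(-\tfrac19\mathbb P(\text{accepted})+64/\sqrt{C_1}\big).$$
The total change is at least $-\Delta$. Summing over the epochs, a uniformly random epoch is accepted with probability at most $2304/C_1+576/\sqrt{C_1}\le1/6$, for large $C_1$. With probability at least $2/3$ it is good and not accepted. It is then uninterrupted, and Part 4 applies.

The number of rounds is $O\big(IJ(D+b+\sqrt{L/\lambda})\big)$. Since $\lambda=\Theta(L_\delta)$, this is (3). □

### D. Proof of Lemma 3

The notation of this proof is independent of that of the algorithms.

*1) Construction.* We fix the following functions and constants in order. Each function is smooth and nondecreasing, with a compactly supported derivative.

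- $\Psi=0$ on $(-\infty,2]$ and $\Psi=1$ on $[3,\infty)$.
- $\Phi\ge0$ everywhere, and $\Phi'\ge4$ on $[-1,2]$.
- $c_0=e^{-18}/3$, and $c_1\ge1$ satisfies $c_1^2\ge\sup\Phi\cdot\sup\Psi'$. Put $c_2=(3c_1+1)/c_0$ and $c_3=c_2+1$.
- $\Gamma'\le c_2$ everywhere, with equality on $[-2c_3,2c_3]$.
- $\Upsilon=0$ on $(-\infty,1]$, and $\Upsilon'\ge5+2\sup|\Gamma|\cdot\sup\Psi'$ on $[2,3]$.

A point $\mathbf x=(\mathbf y,\mathbf z)$ consists of vectors $\mathbf y_j,\mathbf z_{j,1},\dots,\mathbf z_{j,3M}\in\mathbb R^{d_0}$ for each stage $j=1,\dots,n$. Independently draw uniform unit vectors $\mathbf o_j,\mathbf v_{j,1}$ and Haar orthogonal matrices $U_{j,k}$ for $M\le k\le2M$. For the other $k\in\{1,\dots,3M-1\}$, let $U_{j,k}$ be the identity. Put $\mathbf v_{j,k+1}=U_{j,k}\mathbf v_{j,k}$, and define the orthonormal linear forms
$$t_j=\langle\mathbf o_j,\mathbf y_j\rangle,\qquad p_j=\frac1{\sqrt M}\sum_{k\le M}\langle\mathbf v_{j,k},\mathbf z_{j,k}\rangle,\qquad q_j=\frac1{\sqrt M}\sum_{k>2M}\langle\mathbf v_{j,k},\mathbf z_{j,k}\rangle.$$
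They serve as the switch, the input and the output of stage $j$. With the conventions $\Psi(t_0)=1$ and $\Psi(t_{n+1})=0$, set
$$G=\sum_{j=1}^n\Big\{\Upsilon(t_j)+\big[\Psi(t_{j+1})+\Psi(q_j/c_1)\big]\Phi(t_j)+\big[\Psi(t_{j-1})-\Psi(t_j)\big]\Gamma(p_j)\Big\}.$$
Let $B$ be the linear map with blocks $(B\mathbf z)_{j,k}=M(\mathbf z_{j,k+1}-U_{j,k}\mathbf z_{j,k})$, so that $\|B\|\le2M$. Let $a=c_3M^3$ and $R=c_4\sqrt n$, where $c_4\ge1$ is chosen below. Define
$$\chi(\mathbf x)=1-\Psi(\|\mathbf x\|^2/R^2),\qquad f=\tfrac12\|\mathbf x\|^2-\chi G,\qquad H=a\sqrt{a^2+\|B\mathbf z\|^2}.$$

*2) Proof of (a).* Each summand of $G$ involves at most five of the linear forms, and each form occurs in at most three summands. Hence $|G|=O(n)$ and $\|\nabla G\|=O(\sqrt n)$, while the second and third derivatives of $G$ have operator norm $O(1)$. For $k\le3$, the $k$-th derivative of $\chi$ is $O(R^{-k})$. So $\chi G$ obeys the same four bounds, with constants independent of $c_4$. Fix $c_4$ so that $\|\nabla(\chi G)\|\le R-2$ everywhere.

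The first three derivatives of $\mathbf u\mapsto\sqrt{1+\|\mathbf u\|^2}$ have norms at most $1$, $1$ and $3$. Therefore
$$\|\nabla H\|\le2aM=2c_3M^4,\qquad\|\nabla^2H\|\le4M^2,\qquad\|\nabla^3H\|\le24M^3/a=24/c_3.$$
Finally, $H$ is minimized at the origin, so $\bar F(0)-\inf\bar F\le2\sup|G|$. This proves (a).

*3) If $\|\nabla\bar F(\mathbf x)\|\le1$, then $\|\mathbf x\|<R$ and $t_n\ge2$.* We have $\nabla_{\mathbf z}H=\theta B^\top B\mathbf z$, where $\theta=a/\sqrt{a^2+\|B\mathbf z\|^2}$. Thus $\langle\nabla\bar F,\mathbf x\rangle\ge\|\mathbf x\|(\|\mathbf x\|-R+2)$. This forces $\|\mathbf x\|<R$, so $\chi=1$ near $\mathbf x$. Suppose for contradiction that $t_n<2$.

*Exactly one stage is driven.* Omitting the terms $\Phi(t_0)$ and $\Gamma(p_{n+1})$, we have
$$\begin{aligned}\partial_{t_j}\bar F={}&t_j-\Upsilon'(t_j)-\big[\Psi(t_{j+1})+\Psi(q_j/c_1)\big]\Phi'(t_j)\\&-\Psi'(t_j)\big[\Phi(t_{j-1})+\Gamma(p_{j+1})-\Gamma(p_j)\big].\end{aligned}$$
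This is at most $-2$ when $t_j\in[2,3]$, so no $t_j$ lies in that interval. If $t_j<2$, the last term vanishes. The first bracket must then be less than $1$, since otherwise $\partial_{t_j}\bar F\le t_j-\Phi'(t_j)<-1$. Hence $t_j<2$ implies $q_j<3c_1$ and, for $j<n$, also $t_{j+1}<2$.

Let $i$ be the first index with $t_i<2$. Then $\Psi(t_{j-1})-\Psi(t_j)$ equals $1$ for $j=i$ and $0$ otherwise, and
$$q_i<3c_1.\tag{12}$$

*The links are not saturated.* Put $\kappa_j=\Psi'(q_j/c_1)\Phi(t_j)/c_1\in[0,c_1]$. It vanishes unless $q_j\ge2c_1$, so $\kappa_jq_j\le q_j^2/2$. Now
$$\nabla_{\mathbf z}\bar F=\mathbf z+\theta B^\top B\mathbf z-\sum_j\kappa_j\nabla q_j-\Gamma'(p_i)\nabla p_i.\tag{13}$$
Taking the inner product with $\mathbf z$ gives $\frac12\|\mathbf z\|^2+\theta\|B\mathbf z\|^2\le c_3\|\mathbf z\|$. Hence $\|\mathbf z\|\le2c_3$, so that $\Gamma'(p_i)=c_2$. Also $\theta\|B\mathbf z\|^2\le c_3^2/2\le a^2/2$. Since $\theta\|B\mathbf z\|^2=a^2(1/\theta-\theta)$, we get $\theta\ge1/2$.

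*The input reaches the output.* Define $\zeta\in\mathbb R^{3M}$ by $\zeta_k=\langle\mathbf v_{i,k},\mathbf z_{i,k}\rangle$. Let $e^{\rm in}$ and $e^{\rm out}$ be $M^{-1/2}$ times the indicators of the first and last $M$ coordinates. Let $\mathcal L$ be the Laplacian of the path on $3M$ vertices, and put $\mathcal A=\mathrm{Id}+\theta M^2\mathcal L\succeq\mathrm{Id}$. The components of (13) along the vectors $\mathbf v_{i,k}$ give
$$\|\mathcal A\zeta-\kappa_ie^{\rm out}-c_2e^{\rm in}\|\le1.$$
Put $u=\mathcal A^{-1}e^{\rm in}$. Since $\kappa_i\ge0$,
$$q_i=\langle e^{\rm out},\zeta\rangle\ge c_2\langle e^{\rm out},u\rangle-1.\tag{14}$$

The equation $\mathcal Au=e^{\rm in}$, read at a smallest entry of $u$, shows that $u\ge0$. Summing all of its rows, and then only those after row $k$, gives
$$\sum_lu_l=\sqrt M,\qquad\theta M^2(u_k-u_{k+1})=\sum_{l>k}(u_l-e^{\rm in}_l).$$
The second identity implies $u_k\le(1+6/M)\max_{l>k}u_l$, and so $\max_ku_k\le e^{18}u_{3M}$. It also shows that $u_k$ is nonincreasing for $k\ge M$. With the first identity, we obtain $\langle e^{\rm out},u\rangle\ge\sqrt M\,u_{3M}\ge c_0$. Now (14) gives $q_i\ge3c_1$, contradicting (12).

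*4) A batch crosses only one rotation.* Let $V_1,\dots,V_{M+1}$ be independent Haar matrices. Let $\mathbf s_0$ be an independent uniform unit vector, and put $\mathbf s_k=V_k\mathbf s_{k-1}$. Consider a procedure that requests at most $Q'<d_0$ products of the form $V_k\mathbf u$ or $V_k^\top\mathbf u$. It first makes adaptive requests without knowing $\mathbf s_0$. It is then given $\mathbf s_0$, makes $M$ batches of requests, and outputs $\mathbf w$ with $\|\mathbf w\|\le1$. We claim that
$$\mathbb E|\langle\mathbf w,\mathbf s_{M+1}\rangle|\le(M+2)\gamma,\qquad\gamma=\sqrt{Q'/(d_0-Q')}.\tag{15}$$

Fix the procedure's random seed. After batch $k$, also reveal $\mathbf s_k$, which amounts to one extra request to $V_k$. At any time, the *known domain* of $V_k$ is the span of the arguments of its forward requests and the answers to its transposed requests. Given the transcript, the matrices are independent, and each is uniform among the orthogonal maps with the observed restriction to its known domain. This follows by induction on the requests from the invariance of Haar measure.

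For $1\le k\le M+1$, let $\mathcal F_k$ be the transcript just after $\mathbf s_{k-1}$ is revealed. Let $E_k$ be the known domain of $V_k$ at that time, so that $\dim E_k\le Q'$. Let $\alpha_k$ be the norm of the projection of $\mathbf s_{k-1}$ onto $E_k$. By independence, $\mathbb E\alpha_1\le\gamma$.

Given $\mathcal F_k$, the vector $\mathbf s_k$ is a known vector of norm $\alpha_k$, plus a vector of norm at most $1$ whose direction is uniform in $(V_kE_k)^\perp$. For $k\le M$, the requests in batch $k$ are determined by $\mathcal F_k$. So $E_{k+1}$ is determined by $\mathcal F_k$ and $V_{k+1}$, and is conditionally independent of that direction. Hence $\mathbb E\alpha_{k+1}\le\mathbb E\alpha_k+\gamma$. The output $\mathbf w$ is determined by $\mathcal F_{M+1}$. The same decomposition gives $\mathbb E|\langle\mathbf w,\mathbf s_{M+1}\rangle|\le\mathbb E\alpha_{M+1}+\gamma$, which proves (15).

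*5) Proof of (b).* Divide the run into $n$ phases of $M$ batches each, adding empty batches if needed. Assign everything after the last batch, including the output, to phase $n$.

Consider a modified run in which queries to $f$ in phase $j$ are answered using $f_j$. This is the function obtained from $f$ by replacing $t_i$ and $q_i$ by $0$ in $G$, for all $i\ge j$. It depends only on the random data of the stages before $j$ and on $\mathbf v_{j,1}$. It agrees with $f$ near $\mathbf x$ whenever
$$\|\mathbf x\|>2R,\qquad\text{or}\qquad t_i<1\text{ and }q_i<1\text{ for all }i\ge j.\tag{16}$$

Fix a stage $i$ and condition on the random data of all other stages. Let $\mathbf x$ be a given query, or the output, of the modified run. Replace it by $0$ if it belongs to a phase after $i$ or has $\|\mathbf x\|>2R$. Then $\mathbf x$ is independent of $\mathbf o_i$, so $\mathbb P(t_i\ge1)\le2R/\sqrt{d_0}$.

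Through phase $i$, the modified run is a procedure of the kind in Part 4, with $\mathbf s_0=\mathbf v_{i,1}$ and the matrices $U_{i,M},\dots,U_{i,2M}$. Indeed, $\mathbf s_0$ is not used before phase $i$. A query to $H$ can be answered from the products $U_{i,k}\mathbf z_{i,k}$ and $U_{i,k}^\top\mathbf z_{i,k+1}$, so $Q'=2(M+1)Q$ requests suffice. Moreover,
$$q_i=\Big\langle\mathbf s_{M+1},\ M^{-1/2}\sum_{k>2M}\mathbf z_{i,k}\Big\rangle,$$
and the second vector has norm at most $2R$. By (15), $\mathbb P(q_i\ge1)\le2R(M+2)\gamma$.

Take a union bound over the $n$ stages and the at most $Q+1$ points. For large $d_0$, with probability at least $9/10$, every point of the modified run satisfies (16) for its phase. On this event the true and modified runs coincide, by induction on the queries. The output then has $\|\mathbf x\|>2R$ or $t_n<1$, so $\|\nabla\bar F\|>1$ there by Part 3. □

### E. Proof of Theorem 2

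Let $C$ be the constant of Lemma 3. Put $c=C^{-2}$, $\mu=L_\epsilon/C$ and $n=\lfloor\Delta L_\epsilon/(C^2\epsilon^2)\rfloor\ge1$. For an integer $1\le M\le\sqrt{L/L_\epsilon}$, take the pair of Lemma 3 and set
$$\tilde f(\mathbf x)=\frac{\epsilon^2}\mu f\Big(\frac{\mu\mathbf x}\epsilon\Big),\qquad\tilde H(\mathbf x)=\frac{\epsilon^2}\mu H\Big(\frac{\mu\mathbf x}\epsilon\Big),\qquad F=\tilde f+\tilde H.$$
The gap of $F$ is at most $Cn\epsilon^2/\mu\le\Delta$. Its gradient has Lipschitz constant at most $L_\epsilon M^2\le L$, and its Hessian has Lipschitz constant at most $C\mu^2/\epsilon\le\rho$. Also $\|\nabla\tilde H\|\le C\epsilon M^4$. By Lemma 3, a procedure with $nM$ batches finds a point with $\|\nabla F\|\le\epsilon$ with probability at most $1/10$.

We use this in three ways. Each time, $S_t=\{1,\dots,K\}$ for all $t$, and $Q=2NT$ for an algorithm with $T$ rounds. A bound on the success probability over the random pair gives the same bound on some fixed pair.

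*1) The delay term.* Take
$$M=\Big\lfloor\min\big\{\sqrt{L/L_\epsilon},\ (\delta/(C\epsilon))^{1/4}\big\}\Big\rfloor.$$
Then $M\ge1$ and $M=\Omega(\sqrt{L_\delta/L_\epsilon})$. Since $\delta>0$, we have $K<N$. Use noiseless workers with
$$F_i=\tilde f\quad(i\le K),\qquad F_i=\tilde f+\frac N{N-K}\tilde H\quad(i>K).$$
Their mean is $F$. As $\|\nabla\tilde H\|\le\delta$, the two groups deviate from $\nabla F$ by at most $\delta$ and $K\delta/(N-K)$. By (1), both are at most $\beta$.

Split the rounds into windows of length $D+1$. No query in a window can depend on a straggler's answer to a query in the same window. Each window can therefore be simulated by one batch, and
$$T^*>nM(D+1)=\Omega\big((D+1)\Delta\sqrt{L_\delta L_\epsilon}/\epsilon^2\big).$$

*2) The first term.* Take $M=\lfloor\sqrt{L/L_\epsilon}\rfloor$ and give every worker $F$, without noise. Each round can be simulated by one batch. Thus $T^*>nM=\Omega(\Delta\sqrt{LL_\epsilon}/\epsilon^2)$.

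*3) The noise term.* If $\sigma\le C\epsilon$, this term is dominated by the first. Otherwise take $M=1$ and $\pi=C^2\epsilon^2/\sigma^2$. Give every worker the loss $\tilde f+(\xi/\pi)\tilde H$, with $\xi\sim\mathrm{Bernoulli}(\pi)$. Its gradient is unbiased and has variance at most $\sigma^2$.

A simulation needs a batch only in rounds where some worker draws $\xi=1$. If $T\le n/(10N\pi)$, Markov's inequality shows that more than $n$ batches are needed with probability at most $1/10$. The algorithm then succeeds with probability at most $1/5$. Hence
$$T^*>\frac n{10N\pi}=\Omega\Big(\frac{\Delta L_\epsilon\sigma^2}{N\epsilon^4}\Big).$$

The largest of the three bounds is at least a third of their sum, which proves (4). □
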